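# Counting the Optimal Commitments of a Single-period Unit Commitment Problem with Random Set-up Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrangian relaxation of the single-period unit commitment problem switches on $n$ generators in a fixed order as the demand grows. This paper asks how many commitments the exact optimum passes through. In the worst case the number is exponential. We let the set-up costs be independent with densities at most $\phi$ on $[0,1]$, and leave the other data unperturbed. With arbitrary capacities, the expected number is at most $n+n(n-1)\phi$, and this order is attained for $2\le\phi\le2^{n/3}$. Without capacities, and with positive quadratic coefficients within a ratio $\kappa$, it falls to $\mathcal O(n\sqrt{\phi\ln(e\kappa)})$. The order $n\sqrt\phi$ is attained with $\kappa=1$ for $1\le\phi\le n^2$. In both cases, all demands can be solved exactly in expected polynomial time. On the test distribution of Gao, Fang, Lu and Xing, expected $\mathcal O(n\log n)$ time suffices to solve $99.9\%$ of the demand range exactly, with probability tending to one.

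**Keywords:** unit commitment problem, mixed integer quadratic programming, parametric optimization, smoothed analysis, Lagrangian dual

## 1 Introduction

The single-period unit commitment problem (SPUC) divides a demand $d$ among $n\ge2$ generators at minimum cost:

$$\begin{aligned}F(d)=\min\quad&\sum_{i=1}^n(a_ix_i^2+b_ix_i+c_iy_i)\\ \text{s.t.}\quad&\sum_{i=1}^nx_i=d,\\&0\le x_i\le u_iy_i,\ y_i\in\{0,1\},\ i=1,\dots,n.\end{aligned}\tag{1.1}$$

Here $a_i,b_i\ge0$, $c_i>0$ is a set-up cost and $u_i>0$ is a capacity. We allow $u_i=\infty$ when $a_i>0$, with $\infty\cdot0=0$. The set $\{i\mid y_i=1\}$ is the *commitment*. The case $a_i=b_i=0$ is a knapsack problem. The sensor placement problem [12] is a case in which the capacities can be dropped.

Building on [16], Gao, Fang, Lu and Xing [13] gave an $\mathcal O(n\log n)$ algorithm for (1.1) with absolute error at most $\max_ic_i$. Apart from ties, it commits generators in order of minimum average cost. It therefore uses only $n$ commitments over the whole range of demands.

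How many commitments does the exact optimum use? This number measures the stability of the optimal schedule and the size of the cost curve $F$. Examples show that optimal commitments and marginal prices can move erratically with the demand [14, 19], and in the worst case every commitment occurs. To see this, take $u_i=\infty$, $a_i=1$, $b_i=2-2^{1-i}$ and $c_i=4^{-i}$. A commitment $S$ then costs $2d+\sum_{i\in S}(x_i-2^{-i})^2$, so it is the unique optimum at $d=\sum_{i\in S}2^{-i}$.

This example needs finely tuned set-up costs. We adopt the semi-random model of Beier and Vöcking [4].

**Assumption.** The data $a_i,b_i,u_i$ are arbitrary and fixed. The set-up costs $c_i$ are independent, lie in $[0,1]$, and have densities bounded by $\phi\ge1$.

For instance, each $c_i$ may be uniform on an adversarially chosen interval of length $1/\phi$. Let $N$ be the number of maximal demand intervals on which the optimal commitment is constant.

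For knapsack problems, $N$ counts the Pareto-optimal solutions. A polynomial bound on its expectation was proved in [4] and improved to $\mathcal O(n^2\phi)$ by Beier, Röglin and Vöcking [3]. Matching lower bounds are given in [9, 10]. In that theory each solution carries a single adversarial number, its weight. In (1.1) a commitment carries a whole convex function of $d$, and these functions cross, so the upper bounds do not apply.

For quadratic programs with indicator variables, the pieces of parametric cost functions have been counted when the Hessian graph is a tree [7], and for other structured graphs under a margin condition [8]. The demand constraint in (1.1) couples all generators. We know of no earlier smoothed bound on $N$ for (1.1) with variable costs.

Under the Assumption we prove the following.

1. With arbitrary capacities, $\mathbb EN\le n+n(n-1)\phi$. The order is tight for $2\le\phi\le2^{n/3}$ (Theorems 1 and 2).
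2. Without capacities, and with $\kappa=\max_ia_i/\min_ia_i<\infty$, we have $\mathbb EN=\mathcal O(n\sqrt{\phi\ln(e\kappa)})$. For bounded $\kappa$ and $1\le\phi\le n^2$, this is tight (Theorems 3 and 4).
3. The whole curve $F$ can be computed in expected polynomial time (Theorem 5). For bounded $\phi$ and capacities, expected $\mathcal O(n\log n)$ time suffices on the part of the curve where the running generators have flexibility of order $n$ (Theorem 6 and Corollary 1).

The second statement is the main result: replacing capacities by curvature takes the square root of the knapsack bound. Its proof rests on a deterministic inequality for the kinks of $F$, weighted by the accumulated length of the jumps in the relaxed supply curve of [13].

Two ideas are borrowed. Fixing all costs but one and examining the resulting threshold comes from the isolation lemma [17, 6]. Treating sharp and flat corners separately is familiar from the smoothed analysis of the simplex method [15, 1].

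Section 2 collects properties of $F$ and of the relaxation. Sections 3 and 4 treat generators with and without capacities. Section 5 gives the algorithms, and Section 6 concludes.

## 2 Cost Curve and Lagrangian Relaxation

Let $c(S)=\sum_{i\in S}c_i$ and $U=\sum_iu_i$. Let $V_S(d)$ be the minimum variable cost of producing $d$ with the generators in $S$, and $+\infty$ if this is impossible. The function $V_S$ is convex, and it is continuous and piecewise quadratic on its domain. We have

$$F(d)=\min_S\{c(S)+V_S(d)\}.$$

Almost surely, the finite parts of any two of these curves meet at finitely many demands. Hence $N-1$ *switching points* divide $(0,U)$ into $N$ intervals. On each interval one commitment is optimal, uniquely so with finitely many exceptions, and adjacent intervals have different commitments. Since $c_i>0$, every generator of an optimal commitment has positive output.

**Lemma 1.** *If $S\subset T$, then $V_S-V_T$ is nondecreasing on the domain of $V_T$. Consequently, some generator is switched on at every switching point.*

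**Proof:** Let $d<d'$ with $V_S(d')<\infty$. Write $V_T(d)=V_S(y)+V_{T\setminus S}(d-y)$ with $y\le d$. Assigning the extra demand to $S$ and using convexity gives
$$V_T(d')-V_T(d)\le V_S(y+d'-d)-V_S(y)\le V_S(d')-V_S(d).$$
Thus a subset of $T$ that is worse than $T$ at some demand remains worse at all larger demands that $T$ can meet. □

We next recall the relaxation of [13, 16]. Let $f_i(0)=0$ and $f_i(x)=a_ix^2+b_ix+c_i$ for $0<x\le u_i$. For a price $\lambda$, put
$$\pi_i(\lambda)=\max_{0\le x\le u_i}(\lambda x-a_ix^2-b_ix),$$
and let $X_i(\lambda)$ be the smallest maximizer. Both are nondecreasing in $\lambda$, and neither depends on $c_i$. The conjugate of $f_i$ is $f_i^*(\lambda)=(\pi_i(\lambda)-c_i)_+$.

The minimum average cost $\lambda_i=\min_xf_i(x)/x$ is attained at $t_i=\min\{u_i,\sqrt{c_i/a_i}\}$. It satisfies $\pi_i(\lambda_i)=c_i$ and $X_i(\lambda_i)=t_i$. The $\lambda_i$ are almost surely distinct.

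At price $\lambda$, the reduced cost $g_i(x)=f_i(x)-\lambda x+f_i^*(\lambda)$ satisfies

$$g_i(0)=(\pi_i(\lambda)-c_i)_+,\qquad g_i(x)\ge(c_i-\pi_i(\lambda))_++a_i(x-X_i(\lambda))^2\quad(x>0).\tag{2.1}$$

The relaxed supply $\sum_{j:\lambda_j<\lambda}X_j(\lambda)$ is continuous except at the prices $\lambda_k$, where it skips the *jump interval*

$$J_k=(l_k,l_k+t_k),\qquad l_k=\sum_{j\in P_k}X_j(\lambda_k),\qquad P_k=\{j\mid\lambda_j<\lambda_k\}.$$

Outside the jump intervals, some price and feasible solution make all reduced costs vanish. The unique optimal commitment is then an initial segment in the order of the $\lambda_i$. Hence every switching point lies in some $J_k$ or is one of their $2n$ endpoints.

For $d\in J_k$ and an optimal solution $x$, the duality gap is

$$G(d)=F(d)-\lambda_kd+\sum_if_i^*(\lambda_k)=\sum_ig_i(x_i),\tag{2.2}$$

with reduced costs taken at $\lambda_k$. Run each $j\in P_k$ at $X_j(\lambda_k)$ and give the remainder to $k$. Since $g_k$ is convex on $(0,t_k]$, with $g_k(0+)=c_k$ and $g_k(t_k)=0$, this gives the bound of [13]:

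$$0\le G(d)\le c_k\le1.\tag{2.3}$$

We shall measure demand by the total length of the jump intervals below it:

$$\tau(d)=\sum_{j\in P_k}t_j+d-l_k,\qquad d\in J_k.\tag{2.4}$$

Finally, define
$$F_i^0=\min_{S\not\ni i}\{c(S)+V_S\},\qquad F_i^1=\min_{S\ni i}\{c(S\setminus\{i\})+V_S\},\qquad D_i=F_i^0-F_i^1.$$
These functions do not depend on $c_i$. Generator $i$ is on where $D_i>c_i$ and off where $D_i<c_i$. At a switching point $d$ where $F$ is continuous, let $\Delta(d)=F'(d-)-F'(d+)$ be the drop in marginal cost. The next lemma shows that small drops are rare.

**Lemma 2.** *Fix $i$. Let $h:(0,\infty)\to[0,\infty)$ be nonincreasing, possibly depending on the $c_j$ with $j\ne i$. Consider the switching points $d\in\bigcup_{k\ne i}J_k$ at which $F$ is continuous, generator $i$ changes status, and $\Delta(d)\le h(\tau(d))$. Their expected number is at most $2\phi\,\mathbb E\int_0^\infty h$.*

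**Proof:** Condition on all $c_j$ with $j\ne i$. Let $J_k^0$ and $\tau^0$ refer to the instance without generator $i$. If $\lambda_i>\lambda_k$, then $J_k=J_k^0$ and $\tau=\tau^0$ there. If $\lambda_i<\lambda_k$, then $J_k=J_k^0+X_i(\lambda_k)$ and $\tau(d)=\tau^0(d-X_i(\lambda_k))+t_i$.

Let $H_k=h\circ\tau^0$ on $J_k^0$ and $H_k=0$ elsewhere, and put
$$H(d)=\sum_{k\ne i}\big[H_k(d)+H_k(d-X_i(\lambda_k))\big].$$
This function does not depend on $c_i$, and $\int H\le2\int h$. Every counted point satisfies $\Delta(d)\le H(d)$.

At a counted point both adjacent commitments are optimal, so $D_i(d)=c_i$. Unless $c_i$ takes one of finitely many values, $F_i^0$ and $F_i^1$ are polynomials near $d$. Since $F=\min\{F_i^0,F_i^1+c_i\}$, we then have $\Delta(d)=|D_i'(d)|$. Changing variables on each monotone piece of $D_i$ bounds the conditional expectation by
$$\phi\int\#\{d\mid D_i(d)=\gamma,\ |D_i'(d)|\le H(d)\}\,\mathrm d\gamma=\phi\int_{\{|D_i'|\le H\}}|D_i'|\le\phi\int H.\qquad\square$$

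## 3 Generators with Arbitrary Capacities

The proof in [3] follows a monotone objective through a range of length $n$. The range of $F$ can be arbitrarily large, but Lemma 1 shows what to subtract from it.

**Theorem 1.** *As $d$ increases through $(0,U)$, each generator is switched off at most $(n-1)\phi$ times in expectation. Moreover,*
$$\mathbb EN\le n+n(n-1)\phi.$$

**Proof:** Let $V=V_{\{1,\dots,n\}}$, and condition on all $c_j$ with $j\ne i$. By Lemma 1, both $F_i^0-V$ and $\Psi=F_i^1-V$ are minima of nondecreasing functions, and so are nondecreasing. Also $0\le\Psi\le n-1$.

Let $d<d'$. If $i$ is on at $d$ and off at $d'$, then $D_i(d')\le c_i\le D_i(d)$. This is impossible if $D_i(d')=\infty$. Otherwise its probability is at most
$$\phi\,(D_i(d)-D_i(d'))_+\le\phi\,(\Psi(d')-\Psi(d)).$$
Over consecutive points of any finite grid, these bounds sum to at most $(n-1)\phi$. Refining the grid and applying Fatou's lemma proves the first claim.

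A generator is switched on at most once more than it is switched off. By Lemma 1, each of the $N$ intervals begins with some generator being switched on. The second claim follows. □

The matching example is a short covering version of the knapsack constructions in [4, 9, 10], included for completeness.

**Theorem 2.** *For $2\le\phi\le2^{n/3}$, there is an instance with $\mathbb EN\ge\lfloor n/3\rfloor^2\phi/4$.*

**Proof:** Let $a_i=b_i=0$, $m=\lfloor n/3\rfloor$ and $L=\lfloor\log_2\phi\rfloor\le m$. Take $m$ small generators with capacities $2^{-m},\dots,2^{-1}$ and set-up costs uniform on $[0,1/\phi]$. Call a set of them *efficient* if no cheaper set has at least its capacity.

For $0<y\le1$, let $e_m(y)$ be the expected number of efficient sets of cost below $y/\phi$, including the empty set. The largest small generator has more capacity than the others together. Conditioning on its cost $\gamma/\phi$ gives
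$$e_m(y)=(1-y)e_{m-1}(y)+\int_0^y[e_{m-1}(\gamma)+e_{m-1}(y-\gamma)]\,\mathrm d\gamma.$$
Since $e_0=1$, induction yields $e_m(y)=1+my$.

A large generator of type $j\in\{1,\dots,L\}$ has capacity $2^{j-1}$ and set-up cost uniform on $[(2^j-1)/\phi,2^j/\phi]$. Take one of each type $j<L$. Let the remaining generators, at least $m$ of them, have type $L$.

Let $C_l$ be the least cost of a set of large generators with total capacity $l$. Passing from $l$ to $l+1$ adds one generator of some type $j$ and removes one of each smaller type. Hence $C_{l+1}-C_l\ge1/\phi$. For each integer $0\le l<m2^{L-1}$, every nonempty efficient set of cost below $1/\phi$ therefore gives its own optimal commitment on a subinterval of $(l,l+1)$. Thus $\mathbb EN\ge m^22^{L-1}\ge m^2\phi/4$. □

## 4 Generators without Capacities

In this section $u_i=\infty$ and $a_i>0$. Rescale output so that $\max_ia_i=1$, and put $s_i=a_i^{-1/2}$. Then
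$$1\le s_i\le\sqrt\kappa,\qquad t_i=s_i\sqrt{c_i}\le s_i.$$

For nonempty $S$, the function $V_S$ is continuously differentiable, so $F$ is continuous on $(0,\infty)$. Wherever $S$ is optimal, all its outputs are positive. There $F$ equals one fixed quadratic polynomial $Q_S$, with
$$Q_S''=2\Big/\sum_{i\in S}s_i^2.\tag{4.1}$$
These polynomials are almost surely distinct.

The key inequality is deterministic and does not involve the $b_i$ or $\kappa$.

**Lemma 3.** *For $T>0$, let $M(T)$ be the sum of $\tau(d)\Delta(d)$ over the switching points in jump intervals with $\tau(d)\le T$. Then*
$$M(T)\le2+\min\{16T,\,32n\}.$$

**Proof:** We first bound the curvature of $G$. Let $d\in J_k$, let $(S,x)$ be optimal, and write $X_j=X_j(\lambda_k)$. We have $X_j\ge t_j$ for $j\in P_k$ and $X_j\le t_j$ otherwise. By (2.1)–(2.3), $|x_i-X_i|\le s_i$ for $i\in S$. Hence
$$\tau(d)=\sum_{i\in S}x_i-\sum_{j=1}^n(X_j-t_j)_+\le\sum_{i\in S}(t_i+x_i-X_i)\le2\sum_{i\in S}s_i.\tag{4.2}$$

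Lay intervals of lengths $s_i$ end to end from $0$, in nondecreasing order of length. Let $\sigma$ equal $s_i$ on the interval of generator $i$. Then $\sigma\ge1$ is nondecreasing and $\int1/\sigma=n$. By (4.2), $\sum_{i\in S}s_i^2$ is the integral of $\sigma$ over a set of measure at least $\tau/2$. It is therefore at least $(\tau/4)\sigma(\tau/4)$. Away from switching points, (4.1) gives
$$\tau\,G''\le8/\sigma(\tau/4).\tag{4.3}$$

Now join the jump intervals together. Define $\hat G(\tau(d))=G(d)$, and let $\hat G=0$ at the junctions and from $\sum_it_i$ onwards. On $J_k$, the gap $G$ lies between $0$ and the gap of the commitment $P_k\cup\{k\}$. The latter vanishes, with zero derivative, at the right endpoint. The same holds with $P_k$ at the left endpoint when $l_k>0$. Thus $\hat G$ is continuous and piecewise quadratic on $(0,\infty)$, and the only jumps of $\hat G'$ are the drops $\Delta(d)\ge0$.

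Let $\psi(z)=\max\{0,\min\{z,2T-z\}\}$. Integration by parts and (2.3) give
$$\int_0^\infty\psi\,\hat G''-\sum_d\psi(\tau(d))\Delta(d)=\hat G(0+)-2\hat G(T)+\hat G(2T)\ge-2.$$
Since $\psi(z)\le z$, with equality for $z\le T$, (4.3) yields
$$M(T)\le2+\int_0^{\min\{2T,\sum_it_i\}}\frac{8\,\mathrm dz}{\sigma(z/4)}\le2+\min\{16T,32n\}.\qquad\square$$

**Theorem 3.** *If $u_i=\infty$ and $a_i>0$ for all $i$, and $\kappa=\max_ia_i/\min_ia_i$, then*
$$\mathbb EN=\mathcal O\big(n\sqrt{\phi\ln(e\kappa)}\big),$$
*with an absolute implied constant.*

**Proof:** Two polynomials $Q_S$ meet at most twice, so $N\le4^n$. We may therefore assume $\phi\le16^n$.

Let $i_0$ have the smallest set-up cost. Call a switching point in $J_k$ *ordinary* if a generator outside $\{k,i_0\}$ changes status there, and let $N_0$ count the ordinary points. On a subinterval of $J_k$ without ordinary points, at most four commitments occur. Such a subinterval has at most twelve switching points. Thus $N=\mathcal O(n+N_0)$.

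Put $\alpha_0=\sqrt{c_{i_0}}$. The first jump interval starts at $0$ and has length at least $\alpha_0$, so $\tau(d)<\alpha_0$ means $d<\alpha_0$. At such demands only single generators are optimal. Indeed, moving all output of a larger commitment to its member with the least $b_i$ adds at most $d^2$ in variable cost and saves at least $c_{i_0}$. The lower envelope of $n$ parabolas has at most $2n-1$ pieces [20], so this range contributes $\mathcal O(n)$ points.

Next consider a range $\alpha\le\tau\le\beta$, and fix $\theta>0$. Let $\bar M$ be the bound of Lemma 3 for $M(\beta)$. At most $\bar M/\theta$ points in the range have $\tau\Delta>\theta$. For the other ordinary points, apply Lemma 2 to each generator, with $h(z)=\theta/\max\{z,\alpha\}$ for $z\le\beta$ and $h(z)=0$ otherwise. The expected number of ordinary points in the range is at most
$$\bar M/\theta+2n\phi\theta\Lambda,\qquad\Lambda=1+\ln(\beta/\alpha).$$
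The best choice of $\theta$ makes this
$$\mathcal O\big(\sqrt{n\phi\bar M\Lambda}\big).\tag{4.4}$$

Since $\tau\le n\sqrt\kappa$, the following ranges cover all remaining points.

(i) *The range $[\alpha_0,1]$.* Here $\bar M\le18$. The endpoint $\alpha_0$ is random, so for generator $i$ we use $\alpha=\min_{j\ne i}\sqrt{c_j}$ in Lemma 2. This equals $\alpha_0$ whenever $i\ne i_0$. From $\mathbb P(\alpha^2<y)\le n\phi y$ we get $\mathbb E\Lambda=\mathcal O(\ln(en\phi))=\mathcal O(n)$. With this in place of $\Lambda$, (4.4) is $\mathcal O(n\sqrt\phi)$.

(ii) *The ranges $[2^{j-1},2^j]$ for $1\le j\le\lceil\log_2n\rceil$.* Here $\bar M=\mathcal O(2^j)$ and $\Lambda<2$. The bounds (4.4) form a geometric series with sum $\mathcal O(n\sqrt\phi)$.

(iii) *The range $[n,n\sqrt\kappa]$.* Here $\bar M=\mathcal O(n)$ and $\Lambda\le\ln(e\kappa)$, so (4.4) is $\mathcal O(n\sqrt{\phi\ln(e\kappa)})$.

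Adding these contributions completes the proof. □

For the lower bound we use two kinds of generators whose preferred outputs differ by about $\phi^{-1/2}$. The optimum then follows the demand by repeatedly exchanging one kind for the other.

**Theorem 4.** *For $1\le\phi\le n^2$, there is an instance with $u_i=\infty$ and $a_i=1$ for all $i$ such that $\mathbb EN=\Omega(n\sqrt\phi)$.*

**Proof:** Let $m=\lfloor n/2\rfloor$, and let $\eta_0$ be a sufficiently small absolute constant. All $n$ initial segments occur as optimal commitments, so $N\ge n$. This settles the cases $\phi<\eta_0^{-2}$ and $m<\eta_0^{-2}$. Otherwise put $\eta=\max\{\phi^{-1/2},1/(\eta_0m)\}$. Then
$$\eta\le\eta_0,\qquad1/m\le\eta_0\eta,\qquad1/\eta=\Omega(\sqrt\phi).$$
It suffices to prove $\mathbb EN=\Omega(m/\eta)$.

*The instance.* Group A has $m$ generators with $\beta_i=1/2$, and group B has $m$ generators with $\beta_i=1/2+\eta$. Let $b_i=2-2\beta_i$ and $c_i=\beta_i^2+r_i$, where $r_i$ is uniform on $[0,\eta^2]$. For $x>0$,
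$$f_i(x)=2x+(x-\beta_i)^2+r_i.$$
We consider $d\in[0.45m,0.55m]$. If $n$ is odd, give the last generator a linear cost so large that it is unused on this range.

Let $S$ be optimal and $\nu=|S|$. Its outputs are $\beta_i+z$, where $z=(d-\beta(S))/\nu$, and its cost is $2d+r(S)+\nu z^2$. Some set $S_0$ has $|S_0|\ge m/2$ and $0\le d-\beta(S_0)\le1$. Comparison with $S_0$ gives $\nu z^2\le2m\eta^2+2/m$, and hence $|d-\beta(S)|\le2m\eta+2$. Therefore
$$0.8m\le\nu\le1.2m,\qquad|z|\le3\eta.$$
In particular, the same cost formula applies after adding, removing or exchanging one generator, because the resulting outputs remain positive.

*Optimality conditions.* Adding a generator $i$ changes the cost by
$$r_i-(2\beta_iz+z^2)+(\beta_i+z)^2/(\nu+1),$$
and removing one changes it by
$$-r_i+(2\beta_iz+z^2)+(\beta_i+z)^2/(\nu-1).$$
Both changes are nonnegative, and their last terms are at most $1/m$. Some generator is on and some is off, so $|z|\le2(\eta^2+1/m)$.

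Let $A_1<\dots<A_m$ and $B_1<\dots<B_m$ be the values $r_i$ in the two groups. The set $S$ consists of the $p$ cheapest generators of A and the $q$ cheapest of B, with $p+q=\nu$. Additions, removals and exchanges give the following inequalities, each valid when its indices exist:

$$A_p-1/m\le z+z^2\le A_{p+1}+1/m,\tag{4.5}$$
$$B_q-A_{p+1}-\eta^2/\nu\le2\eta z\le B_{q+1}-A_p+\eta^2/\nu.\tag{4.6}$$

Let $\mathcal R$ be the event that each group has more than $0.2m+1$ values below $0.3\eta^2$ and more than $0.2m+1$ values above $0.7\eta^2$. Since $m\ge\eta_0^{-2}$, we have $\mathbb P(\mathcal R)\ge1/2$.

On $\mathcal R$ we claim that $1\le p,q\le m-1$. If $q=0$ or $p=m$, then $p\ge0.8m$ and $q\le0.2m$. In that case (4.6) gives $2\eta z\le-0.4\eta^2+\eta^2/\nu$, which contradicts $|2\eta z|\le8\eta_0\eta^2$. The cases $p=0$ and $q=m$ are symmetric.

*Counting.* Define the normalized spacings
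$$\xi_p=m(A_{p+1}-A_p)/\eta^2,\qquad\zeta_q=m(B_{q+1}-B_q)/\eta^2.$$
By (4.6) and $d=\beta(S)+\nu z$, the demands at which a given pair $(p,q)$ is optimal have total length at most
$$\eta\,(1+0.6\xi_p+0.6\zeta_q)\le\eta(1+\xi_p)(1+\zeta_q).\tag{4.7}$$

By (4.5), $z$ lies in an interval of length at most $2(\xi_p\eta^2+2)/m$ determined by $p$ and group A. By (4.6), $[B_q,B_{q+1}]$ must then meet an interval $I_p$, also determined by $p$ and group A, of length $\mathcal O(\xi_p+1/\eta)\,\eta^2/m$. Put
$$Y=\sum_{p=1}^{m-1}\ \sum_{q:\,[B_q,B_{q+1}]\cap I_p\ne\emptyset}(1+\xi_p)^2(1+\zeta_q)^2.$$

For a fixed interval of length $\ell\eta^2/m$, the sum of $(1+\zeta_q)^3$ over the spacings that meet it has expectation $\mathcal O(1+\ell)$. Indeed, each such spacing either contains the left endpoint or starts at a sample point inside the interval. There are at most $\ell$ such points in expectation. The normalized distance from a given location to the next of the other points, on either side, has an exponential tail. The same estimate holds for group A.

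Applying the estimate first to B, conditionally on A, and then to A gives
$$\mathbb EY=\mathcal O\Big(\eta^{-1}\,\mathbb E\sum_p(1+\xi_p)^3\Big)=\mathcal O(m/\eta).$$
On $\mathcal R$, at most $N$ pairs cover a demand range of length $m/10$. By (4.7) and the Cauchy–Schwarz inequality, $m/10\le\eta\sqrt{NY}$. Taking expectations gives $m/20\le\eta\sqrt{\mathbb EN\cdot\mathbb EY}$, and hence $\mathbb EN=\Omega(m/\eta)$. □

**Remark 1.** The upper bounds count a commitment again whenever it reappears, while the lower bounds count distinct commitments. Theorems 1–4 therefore hold for both quantities.

## 5 Exact Algorithms

Running times count real arithmetic operations, comparisons and square roots. An *arc* is a convex polynomial of degree at most two on a closed interval, extended by $+\infty$. Let $F_{[j]}$ be the cost curve of the first $j$ generators, and let $v_j$ be the arc $a_jx^2+b_jx$ on $[0,u_j]$.

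The first algorithm extends the recursion of Nemhauser and Ullmann [18]. It computes envelopes with a stack, as in [11].

**Exact Algorithm 1 (EA1):**

Step 1: Let $F_{[0]}$ be the single arc with value $0$ on $\{0\}$. Perform Steps 2 and 3 for $j=1,\dots,n$.

Step 2: For each arc $\Gamma_p$ of $F_{[j-1]}$, from left to right, compute $\Phi_p(d)=\min_y\{\Gamma_p(y)+v_j(d-y)\}$. Compute their lower envelope $\Phi$.

Step 3: Set $F_{[j]}=\min\{F_{[j-1]},c_j+\Phi\}$, and join adjacent arcs with the same polynomial. Record commitments by back pointers.

**Theorem 5.** *EA1 computes $F$ and an optimal commitment for every demand in expected time $\mathcal O(n^4\phi)$. Under the hypotheses of Theorem 3, the expected time is $\mathcal O(n^2\sqrt{\phi\ln(e\kappa)})$.*

**Proof:** The recursion distinguishes whether generator $j$ is off or on, so it is correct. Each $\Phi_p$ consists of $\mathcal O(1)$ arcs. For $p<p'$ and $d<d'$, convexity of $v_j$ gives
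$$\Phi_p(d)+\Phi_{p'}(d')\le\Phi_{p'}(d)+\Phi_p(d').$$
Thus, once $\Phi_{p'}$ is finite and no larger than $\Phi_p$, it remains no larger. Each new function replaces a final segment of the current envelope, so a stack computes $\Phi$ in linear time. Step 3 is a linear merge.

The total time is therefore proportional to the total number of arcs of the $F_{[j]}$. An interval of constant commitment contains $\mathcal O(j)$ arcs, and only one when there are no capacities. Apply Theorems 1 and 3 to each $F_{[j]}$ and sum over $j$. □

The square-root bound also holds locally in the presence of capacities, wherever enough running generators can adjust their output. Let all capacities be finite, and rescale output so that $u_i\le1$. Fix $W>0$ and put $\delta=1/W$. Define
$$R_k=\{i\mid a_i>0,\ \ \pi_i(\lambda_k-\delta)>c_i+\delta,\ \ b_i+2a_iu_i>\lambda_k+\delta\},$$
$$K_k=\{i\mid|\pi_i(\lambda_k)-c_i|\le\delta\}.$$

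The generators in $R_k$ are profitable and below capacity at prices near $\lambda_k$. Call $J_k$ *$W$-flexible* if $\sum_{i\in R_k}1/(2a_i)\ge W$. The set $K_k$ plays the role of a knapsack core [2, 5]. Let $E_k$ be the sorted list, with multiplicity, of the prices $b_i$ and $b_i+2a_iu_i$ that lie within $\delta$ of $\lambda_k$.

**Exact Algorithm 2 (EA2):**

Step 1: Sweep the price upwards to compute $F$ outside the jump intervals. For each $k$, find $K_k$ and $E_k$, and decide whether $J_k$ is $W$-flexible. Record the total output, cost and supply slope of $P_k$ at $\lambda_k$.

Step 2: For each $W$-flexible $J_k$, list the commitments that agree with $P_k$ outside $K_k$. Compute their cost curves for dispatch prices in $[\lambda_k-\delta,\lambda_k+\delta]$.

Step 3: Output the lower envelope of these curves on $J_k$. Represent each commitment by its difference from $P_k$.

**Theorem 6.** *Let $u_i\le1$ for all $i$, and let $\rho=n\phi/W$. The $W$-flexible intervals contain at most $n+10n\sqrt\rho$ switching points in expectation. EA2 solves (1.1) exactly for all demands except those in jump intervals that are not $W$-flexible. Its expected time is $\mathcal O(n\log n+ne^{\mathcal O(\rho)})$.*

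**Proof:** Let $d$ lie in a $W$-flexible $J_k$. For $i\in R_k$, the function $X_i$ has slope $1/(2a_i)$ on $[\lambda_k-\delta,\lambda_k+\delta]$. Commit $P_k$ and spread the remainder $d-l_k<1$ over $R_k$ in proportion to these slopes. This shows that $G(d)<\delta/2$.

By (2.1) and (2.2), every optimal commitment agrees with $P_k$ outside $K_k$, and so contains $R_k$. Its dispatch price $\lambda$ satisfies $|\lambda-\lambda_k|<\delta$. Otherwise $R_k$ alone would contribute at least $W\delta^2/2=\delta/2$ to (2.2). This proves correctness.

It also follows that on $J_k$ the function $F$ is continuous, $|F'-\lambda_k|<\delta$, and $F'$ is $\delta$-Lipschitz between switching points. The drops in $J_k$ therefore sum to at most $3\delta$. So at most $3n\delta/\theta$ switching points in flexible intervals have $\Delta>\theta$.

Apply Lemma 2 with $h=\theta$ on $(0,n]$ and $h=0$ beyond. In expectation, at most $2n^2\phi\theta$ of the remaining points involve a generator other than the one that indexes their interval. With $\theta=\sqrt{\delta/(n\phi)}$, these two bounds sum to $5n\sqrt\rho$.

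At any other point of $J_k$, only $k$ changes status, and it is switched on by Lemma 1. Two such points cannot be consecutive. The total expectation is thus at most $n+10n\sqrt\rho$.

For the running time, note that each condition $i\in R_k$ or $i\in K_k$ places $\lambda_k$ in an explicit interval. Step 1 therefore takes $\mathcal O(n\log n+\sum_k(|K_k|+|E_k|))$ time. In the price window, the supply of $P_k\setminus K_k$ is piecewise affine with breakpoints in $E_k$, and it can be obtained from the recorded totals. Each of the $2^{|K_k|}$ curves in Step 2 has $\mathcal O(|K_k|+|E_k|)$ arcs. Taking the minimum of two curves at most triples their combined number of arcs. Merging in a balanced tree thus handles $J_k$ in time $2^{\mathcal O(|K_k|)}(1+|E_k|)$.

Given $c_k$, the list $E_k$ is fixed. The events $i\in K_k$ for $i\ne k$ are then independent, each with probability at most $2\phi\delta$. The conditional expectation of $2^{\mathcal O(|K_k|)}$ is therefore $\mathcal O(e^{\mathcal O(\rho)})$. Finally, $c_k=\pi_k(\lambda_k)$ and $\pi_k$ is $1$-Lipschitz. A fixed price thus lies within $\delta$ of $\lambda_k$ with probability at most $2\phi\delta$, so $\mathbb E|E_k|\le4\rho$. Summing over $k$ completes the proof. □

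We apply this to the parameter ranges used in the experiments of [13].

**Corollary 1.** *Let $a_i,b_i,c_i,u_i$ be independent and uniform on $[0,0.05]$, $[20,80]$, $[200,1000]$ and $[100,300]$, respectively. For a suitable constant $\omega>0$, EA2 with $W=\omega n$ runs on the rescaled instance in expected time $\mathcal O(n\log n)$. With probability tending to one, it solves (1.1) exactly on at least $99.9\%$ of $[0,U]$.*

**Proof:** Condition on the $a_i,b_i,u_i$. After rescaling, $\phi=1.25$ and $\rho$ is constant, which gives the time bound. Prices below are in the original units.

We always have $\lambda_k\le f_k(100)/100\le95$. For every $p\in[21.34,95]$, the event $\lambda_i<p<b_i+2a_iu_i$ has positive probability. To see this, take $(c_i,u_i)$ near $(200,300)$. Take $(a_i,b_i)$ near $(0.00224,\,p-1.34)$ if $p\le81.34$, and near $(0.05,\,p-20)$ otherwise.

By compactness and the law of large numbers, there is an $\epsilon>0$ for which the following holds with probability tending to one. For every such $p$, at least $\epsilon n$ generators satisfy $\lambda_i+\epsilon<p<b_i+2a_iu_i-\epsilon$. Now $\pi_i(\lambda)-c_i\ge t_i(\lambda-\lambda_i)$, and both $t_i$ and $1/(2a_i)$ are bounded below by positive constants. Hence, for small $\omega$ and large $n$, every $J_k$ with $\lambda_k\ge21.34$ is $\omega n$-flexible.

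For the other intervals, use $\lambda_k\ge b_k+2/3$ and $\lambda_k\ge20+2\sqrt{200a_k}$. The event $\lambda_k<21.34$ requires $b_k<20.68$ and $a_k<0.00225$, so it has probability at most $5.1\times10^{-4}$. Since $t_k\le300$ and $U/n\to200$, these intervals cover less than $0.1\%$ of $[0,U]$ with probability tending to one. □

**Remark 2.** Corollary 1 is asymptotic. The constant $\omega$ in its proof is very small, and we make no claim about practical running times.

## 6 Conclusions

Noise in the set-up costs alone makes the expected number of optimal commitments of SPUC polynomial. Its worst-case order is $n^2\phi$ with arbitrary capacities, for $2\le\phi\le2^{n/3}$. It is $n\sqrt\phi$ without capacities, for bounded $\kappa$ and $1\le\phi\le n^2$. In the latter case with bounded $\phi$, the exact optimum uses, in expectation, only a constant factor more commitments than the approximation algorithm of [13].

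Two questions remain open. We do not know whether the factor $\sqrt{\ln(e\kappa)}$ in Theorem 3 is necessary. We also do not know whether the whole uncapacitated cost curve can be computed in expected time close to the bound of that theorem.

## Reference

[1] E. Bach and S. Huiberts, Optimal smoothed analysis of the simplex method, *Proceedings of FOCS*, 2025.

[2] E. Balas and E. Zemel, An algorithm for large zero-one knapsack problems, *Operations Research*, **28** (1980), 1130–1154.

[3] R. Beier, H. Röglin and B. Vöcking, The smoothed number of Pareto optimal solutions in bicriteria integer optimization, *Proceedings of IPCO*, 2007, 53–67.

[4] R. Beier and B. Vöcking, Random knapsack in expected polynomial time, *Journal of Computer and System Sciences*, **69** (2004), 306–329.

[5] R. Beier and B. Vöcking, Probabilistic analysis of knapsack core algorithms, *Proceedings of SODA*, 2004.

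[6] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM Journal on Computing*, **35** (2006), 855–881.

[7] A. Bhathena, S. Fattahi, A. Gómez and S. Küçükyavuz, A parametric approach for solving convex quadratic optimization with indicators over trees, arXiv:2404.08178, 2024.

[8] A. Bhathena, S. Fattahi, A. Gómez and S. Küçükyavuz, Solving convex quadratic optimization with indicators over structured graphs, arXiv:2603.02103, 2026.

[9] T. Brunsch, N. Goyal, L. Rademacher and H. Röglin, Lower bounds for the average and smoothed number of Pareto-optima, *Theory of Computing*, **10** (2014), 237–256.

[10] T. Brunsch and H. Röglin, Lower bounds for the smoothed number of Pareto optimal solutions, arXiv:1012.1163, 2010.

[11] P. F. Felzenszwalb and D. P. Huttenlocher, Distance transforms of sampled functions, *Theory of Computing*, **8** (2012), 415–428.

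[12] A. Frangioni, C. Gentile, E. Grande and A. Pacifici, Projected perspective reformulations with applications in design problems, *Operations Research*, **59** (2011), 1225–1232.

[13] R. Gao, S.-C. Fang, C. Lu and W. Xing, A polynomial-time algorithm with tight error bounds for single-period unit commitment problem, preprint, 2019.

[14] P. R. Gribik, W. W. Hogan and S. L. Pope, Market-clearing electricity prices and energy uplift, working paper, Harvard University, 2007.

[15] S. Huiberts, Y. T. Lee and X. Zhang, Upper and lower bounds on the smoothed complexity of the simplex method, *Proceedings of STOC*, 2023.

[16] C. Lu, Z. Deng, S.-C. Fang, Q. Jin and W. Xing, Fast computation of global solutions to the single-period unit commitment problem for electricity market applications, working paper, 2019.

[17] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, Matching is as easy as matrix inversion, *Combinatorica*, **7** (1987), 105–113.

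[18] G. L. Nemhauser and Z. Ullmann, Discrete dynamic programming and capital allocation, *Management Science*, **15** (1969), 494–505.

[19] H. E. Scarf, The allocation of resources in the presence of indivisibilities, *Journal of Economic Perspectives*, **8** (1994), 111–128.

[20] M. Sharir and P. K. Agarwal, Davenport–Schinzel Sequences and Their Geometric Applications, *Cambridge University Press*, 1995.
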